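\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\chiu}{\underline{\chi}}
\newcommand{\U}{\mathcal U}

\title{Certification without Smoothness:\\ A Simpler Proof of When Journals Reward Substance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A journal that rewards polish may draw effort away from research. In a model with quadratic costs and interior effort, Bichler and Gopal show that a journal yields more net substantive output than a validation platform with the same screen exactly when its relative reward to presentation is below a threshold set by costs. I give a simpler proof of the whole theorem. For rules based on a single index, the step that smooths and differentiates the endorsement probability is replaced by three deviations open to the author. The threshold then holds for every non-decreasing rule and every noise distribution, provided effort is interior and responds to the journal at all. I also reprove, under the original assumptions, the two accompanying theorems on commitment and on credibility. The first reduces to the level sets of one explicit function, and the second to the endpoints of a nested family of compact sets.

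\medskip
\noindent\textbf{Keywords:} certification; peer review; multitask incentives; revealed preference; comparative statics
\end{abstract}

\section{Introduction}

Authors divide their time between establishing results and presenting them, and generative AI has made the second activity much cheaper. Whether a journal still encourages the first depends on what its reviewers reward. \citet{bg2026}, henceforth BG, make this precise by comparing a journal with a platform that runs the same technical checks but endorses nothing. Their main result, Theorem~1, is a threshold on the reviewers' relative weight on presentation. Two further theorems concern the weight that reviewers would choose and the survival of the journal's credibility. This note asks how little is needed to prove them.

The main observation is that an author who is optimising at the journal cannot improve her platform payoff by any move that leaves her review index at least as high. This fixes the direction in which the journal shifts her effort. The sign of the change in output depends on nothing else, so there is no need to know how the endorsement probability varies with the index, beyond its being monotone.

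\paragraph{Model and results.} I keep BG's model, with its quadratic costs, and the numbering of their theorems and parts. No result of theirs is used.
\begin{enumerate}
\item \emph{The threshold} (Theorem~\ref{thm:look}; interior effort, equal screens). BG derive the linear case from two lemmas and the differentiable case from a second pair of first-order conditions. For single-index rules they pass to a right-continuous version, represent it by a Stieltjes measure and differentiate by dominated convergence. Here one vector governs all three cases, and three deviations determine its direction under a single-index rule. The comparison needs neither a noise density nor a derivative of the endorsement probability.
\item \emph{Commitment} (Theorem~\ref{thm:commit}; genuine papers only, interior linear rules). BG use a projection lemma and a partial regression, and compare fixed-point problems on intervals that move with the cost of polish. Here one decomposition gives both the review weight and the prediction error. The self-consistency equation is then solved for the cost, in which it is linear.
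\item \emph{Credibility} (Theorem~\ref{thm:trap}; exogenous junk, journal value increasing in credibility). BG use repeated intermediate-value arguments together with limits at full capacity. Here the claims about tipping are read off the endpoints of one compact set that shrinks as junk grows.
\end{enumerate}

\paragraph{Scope.} BG's proofs are already elementary, and the inversion of the $2\times2$ cost matrix is common to theirs and mine. Their argument also shows that the endorsement probability is differentiable when the noise has a bounded continuous density. My proof does not use this fact, but Remark~\ref{rem:smooth} verifies it so that nothing in their statement is lost. Their further propositions and empirical work are not treated.

Section~\ref{sec:model} sets out the model, and Sections~\ref{sec:effort}--\ref{sec:participation} state the theorems. Section~\ref{sec:design} draws an implication for review design. All proofs of the theorems are in Appendix~\ref{app:proofs}.

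\paragraph{Related literature.} The model and the three theorems are due to BG, and I know of no other written proofs. They describe a partial Lean formalisation, which I have not examined. The effort problem is a multitask problem in the sense of \citet{hm1991}. That a performance measure is useful to the extent that it is aligned with the objective is the theme of \citet{fx1994} and \citet{baker2002}.

The geometry behind my proof of Theorem~\ref{thm:look} is familiar in strategic classification \citep{hardt2016}. Closest is the work of \citet[Lemma~1 and equation~(3)]{haghtalab2020}: with Euclidean costs, agents facing a linear threshold move along its normal, so the gain in quality is an inner product times a non-negative factor. In a different effort model, \citet{kr2020} show that linear rules can induce any effort profile that monotone rules can. What I add is that this reasoning removes the analytic step from BG's proof.

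The incentive to underuse manipulable data in Theorem~\ref{thm:commit} is studied by \citet{fk2022}, and weighting signals by their precisions is textbook least squares. Describing extreme fixed points through an inequality goes back to \citet{tarski1955}, and \citet{mr1994} use it to compare equilibria. BG themselves introduce the relevant set when they study the basin of collapse. I use it for existence and tipping as well.

\section{Model}\label{sec:model}

\subsection{Authors and costs}

An author of capability $\theta>0$ chooses $z=(x,y)\in\mathbb R_+^2$, where $x$ is substance and $y$ is presentation, or polish. Her cost is $z^\top Kz/(2\theta)$, with
\[
K:=\begin{pmatrix}\chi&\rho\\ \rho&\kappa\end{pmatrix},\qquad \rho\ge0,\qquad \chi=\chiu+\chi_X .
\]
Here $\chiu>0$ is fixed and $\chi_X\ge0$ is the cost of execution. The cost of polish $\kappa$ is always \emph{admissible}, meaning $\kappa>\rho^2/\chiu$. Thus $D:=\chi\kappa-\rho^2>0$ and $K$ is positive definite. Net output is $Q=x-\lambda y$, where $\lambda\ge0$.

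If effort earns $Ax+By$ plus a constant, the author's payoff is strictly concave with gradient $(A,B)-Kz/\theta$. The gradient vanishes at $z=\theta(a,b)$, where
\begin{equation}\label{eq:ab}
(a,b):=K^{-1}(A,B)=\frac1D\,(\kappa A-\rho B,\ \chi B-\rho A).
\end{equation}
Call the slopes $(A,B)$ \emph{interior} if $a,b>0$; this is BG's Assumption~1. In that case $\theta(a,b)$ is the unique optimum.

\subsection{Platform and journal}

The platform $P$ offers slopes $A_P>0$ and $B_P=b_0>0$, where $A_P$ includes the reward from technical validation. Write $U^P(z)$ for the resulting payoff net of cost. The journal $J$ has the same screen and the same validation credibility. It also endorses the paper with probability $\Pi(z)$. An endorsement has value $V>0$, discounted by its credibility $\gamma\in(0,1]$, so up to a constant
\[
U^J(z)=U^P(z)+\gamma V\,\Pi(z).
\]
Optimal efforts are denoted by $z^P,z^J$ and their net outputs by $Q^P,Q^J$.

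Two kinds of rule matter most. In the \emph{linear benchmark}, $\Pi=e(\pi_0+s_xx+s_yy)$ with $e,s_x>0$, and, as in BG, this expression is taken to lie in $[0,1]$ at the optimum. With $\alpha_E:=Vs_x$ and $\beta_E:=-Vs_y$, the journal's slopes are $(A_P,B_P)+\gamma e(\alpha_E,-\beta_E)$.

Under a \emph{single-index rule}, reviewers see $s=x+\varepsilon$ and $\tilde y=y+u$, where the law of the noise $(\varepsilon,u)$ does not depend on effort. They endorse with probability $h(s+t\tilde y)$, for a weight $t\in\mathbb R$ and a non-decreasing $h:\mathbb R\to[0,1]$. Cutoffs are an example, as are quotas whose cutoff each author takes as given. Then
\[
\Pi(x,y)=\Pi_1(x+ty),\qquad \Pi_1(w):=\mathbb E\,h(w+\varepsilon+tu),
\]
and $\Pi_1$ is non-decreasing because $h$ is.

\section{Effort and certification}\label{sec:effort}

A reward proportional to $K(\lambda,1)=(\rho+\lambda\chi,\ \kappa+\lambda\rho)$ moves effort in the direction $(\lambda,1)$, along which net output is constant. The natural candidate for the threshold is therefore
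\[
L:=\frac{\kappa+\lambda\rho}{\rho+\lambda\chi},\qquad\text{with } L:=+\infty\text{ if }\rho+\lambda\chi=0 .
\]

\begin{theorem}[The threshold]\label{thm:look}
Let the platform's slopes be interior.
\begin{enumerate}[label=(\alph*)]
\item \emph{Linear rules.} In the linear benchmark with interior journal slopes,
\[
Q^J-Q^P=\frac{\theta\gamma e}{D}\bigl[(\kappa+\lambda\rho)\alpha_E+(\rho+\lambda\chi)\beta_E\bigr].
\]
Whatever $\gamma$ and $e$ are, this is positive exactly when $s_y/s_x<L$.
\item \emph{General rules.} Let $z^J$ be an interior maximiser of $U^J$. If $\Pi$ is differentiable at $z^J$ and $g=(g_x,g_y):=\gamma V\nabla\Pi(z^J)$, then
\begin{equation}\label{eq:link}
\begin{gathered}
z^J-z^P=\frac\theta D\,(\kappa g_x-\rho g_y,\ \chi g_y-\rho g_x),\\
Q^J-Q^P=\frac\theta D\bigl[(\kappa+\lambda\rho)g_x-(\rho+\lambda\chi)g_y\bigr],
\end{gathered}
\end{equation}
and for $g_x>0$ the last expression is positive exactly when $g_y/g_x<L$. Under any single-index rule, differentiable or not,
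\begin{equation}\label{eq:index}
Q^J>Q^P\quad\Longleftrightarrow\quad z^J\ne z^P\ \text{ and }\ t<L .
\end{equation}
If $\Pi_1'$ exists and is positive at the optimum, then $g_y/g_x=t$ and $z^J\ne z^P$, so the condition is just $t<L$.
\item \emph{Cheaper production.} Let $\rho+\lambda\chi>0$. Then $L$ rises strictly with $\kappa$ and falls weakly with $\chi_X$, strictly if $\lambda>0$. Fix the rewards, and consider either case~(a) with $t:=s_y/s_x$ or the single-index case of~(b) with $z^J\neq z^P$. If $t\le0$, then $Q^J>Q^P$ whatever the cost of polish. If $t>0$, then $Q^J>Q^P$ exactly when
\[
\kappa>\hat\kappa:=(\rho+\lambda\chi)t-\lambda\rho ,
\]
and $\hat\kappa$ rises weakly with $\chi_X$, strictly if $\lambda>0$.
\end{enumerate}
\end{theorem}

This is BG's Theorem~1 together with~\eqref{eq:index}, which they obtain when $\varepsilon+tu$ has a bounded continuous density and $\Pi_1'>0$ at the optimum. The proviso $z^J\ne z^P$ cannot be omitted, since a constant rule changes nothing at any weight.

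\section{Cheap polish and commitment}\label{sec:cheap}

Now let reviewers infer their weight from the papers they see. In the linear benchmark, fix $S:=\gamma Ves_x>0$ and put $s_y=ts_x$. The journal's slopes are $A:=A_P+S$ and $B(t):=b_0+St$, and $(a(t),b(t))$ denotes the corresponding vector~\eqref{eq:ab}. All papers are genuine, that is, written by the authors of Section~\ref{sec:model}. Capability and the two mean-zero noises are independent, with positive variances $\Sigma$, $\sigma_\varepsilon^2$ and $\sigma_u^2$. Write $\nu:=\sigma_\varepsilon^2/\sigma_u^2$.

An \emph{interior review rule} is a weight $t$ with two properties. The slopes $(A,B(t))$ are interior. And in the pool they induce, the best linear predictor of $x$ from $(s,\tilde y)$ puts $t$ times as much weight on $\tilde y$ as on $s$.

\begin{theorem}[Review weights and commitment]\label{thm:commit}
In this setting the following hold.
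\begin{enumerate}[label=(\alph*)]
\item \emph{The weight.} Every interior review rule satisfies
\[
t=\nu\,\frac{\chi B(t)-\rho A}{\kappa A-\rho B(t)}>0 .
\]
\item \emph{Dependence on cost.} Let $\chi b_0>\rho A$. The admissible $\kappa$ at which such a rule exists form an interval $\mathcal K$, unbounded above. On $\mathcal K$ there is a least rule $t_*(\kappa)$, and it is strictly decreasing in $\kappa$.
\item \emph{Gain from commitment.} Replacing an interior review rule $t_*$ by a weight $t_c\in[0,t_*]$ with interior slopes raises $Q^J$ by $\theta(\rho+\lambda\chi)S(t_*-t_c)/D\ge0$. The gain is positive if $t_c<t_*$ and $\rho+\lambda\chi>0$.
\item \emph{Growth of the gain.} Under the hypothesis of~(b), the gain $\theta(\rho+\lambda\chi)S\,t_*(\kappa)/D$ from $t_c=0$ is non-increasing on $\mathcal K$, and strictly decreasing if $\rho+\lambda\chi>0$.
\item \emph{Loss of accuracy.} If $t_c=0$ induces interior effort $\theta(a_c,b_c)$, dropping $\tilde y$ from the best linear predictor in that pool raises its mean squared error by
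\[
\frac{a_c^2b_c^2\Sigma^2\sigma_\varepsilon^4}{(a_c^2\Sigma+\sigma_\varepsilon^2)\bigl(\sigma_u^2(a_c^2\Sigma+\sigma_\varepsilon^2)+b_c^2\Sigma\sigma_\varepsilon^2\bigr)}>0 .
\]
\item \emph{Crossing the threshold.} Under the hypothesis of~(b), let $\lambda=0$, $\rho>0$ and $(a_P,b_P):=K^{-1}(A_P,b_0)$. Then $t_*(\kappa)>L$ implies $\nu(\rho b_P+S)>\kappa a_P$.
\end{enumerate}
\end{theorem}

A given cost may support several weights or none, but a given weight is supported by at most one cost. The proof therefore treats the cost as a function of the weight. This also yields strict monotonicity in part~(b), where BG state the weak form.

\section{Participation and tipping}\label{sec:participation}

Finally, let authors choose where to submit. They have mass $n_v>0$, and capability has a continuous distribution function $G$ with support $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$. The journal has capacity $\mu$ and receives a junk load $Z<\mu$, which it endorses at relative rate $\psi\in[0,1]$. At a rate $N\in[0,\mu-Z)$ of genuine submissions, delay is $T=1/(\mu-Z-N)$ and credibility is $\gamma=N/(N+\psi Z)$, with $\gamma:=1$ if $\psi Z=0$. Up to a common constant, an author gets $\theta\Phi_J(\gamma)-\tau T$ at the journal, where $\tau>0$, and $\theta\Phi_o$ elsewhere.

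\begin{assumption}\label{ass:trap}
$\Phi_J$ is continuous and strictly increasing on $[0,1]$, with $\Phi_J(0)\le\Phi_o<\Phi_J(1)$.
\end{assumption}

Put $\Delta(\gamma):=\max\{\Phi_J(\gamma)-\Phi_o,0\}$. The mass of authors who wish to submit is
\[
BR(N;Z):=n_v\bigl[1-G\bigl(\tau T/\Delta(\gamma)\bigr)\bigr],
\]
read as zero when $\Delta(\gamma)=0$. An \emph{equilibrium} is a fixed point of $BR(\cdot\,;Z)$. It is \emph{stable from above} if $BR<N$ just to its right; for $N=0$ this is what stability means. Basins refer to the dynamics $\dot N=BR-N$, and for statements about them I assume, as BG do, that $BR$ is locally Lipschitz in $N$. Define
\[
Z_{\max}:=\mu-\frac{\tau}{\theta_{\max}\Delta(1)},\qquad N_0(Z):=\frac{\tilde\gamma(Z)}{1-\tilde\gamma(Z)}\,\psi Z .
\]
For $Z<Z_{\max}$, the number $\tilde\gamma(Z)\in(0,1)$ solves $(\mu-Z)\Delta(\tilde\gamma)=\tau/\theta_{\max}$. For $Z\ge Z_{\max}$, set $\tilde\gamma:=1$ and $N_0:=\infty$.

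\begin{theorem}[Collapse and tipping]\label{thm:trap}
Let Assumption~\ref{ass:trap} hold. Except in~(d), let $\psi>0$ and $Z\in(0,\mu)$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Zero participation.} We have $N_0(Z)>0$, and $BR(N;Z)=0$ for $N\le N_0(Z)$. Hence $0$ is a stable equilibrium.
\item \emph{Positive participation.} If $BR(\hat N;Z)>\hat N$, there is a largest equilibrium $N^H(Z)$. It exceeds both $\hat N$ and $N_0(Z)$ and is stable from above.
\item \emph{The tipping point.} $BR$ is non-increasing in $Z$. For some $\bar Z\in[0,\max\{Z_{\max},0\}]$, a positive equilibrium exists when $Z<\bar Z$, whereas $BR(N;Z)<N$ for all feasible $N>0$ when $Z>\bar Z$. On $(0,\bar Z)$ the largest equilibrium $N^H$ is non-increasing and stable from above. On $(\bar Z/2,\bar Z)$ it satisfies $N^H(Z)>N_0(Z)\ge N_0(\bar Z/2)>0$, so it vanishes by a jump if $\bar Z>0$.
\item \emph{Congestion alone.} If $\psi Z=0$, the equilibrium $N^*$ is unique, and it is positive exactly when $Z<Z_{\max}$. Raising $\mu-Z$ strictly shortens delay and weakly raises $N^*$, strictly if $0<N^*<n_v$. Raising $\Phi_J(1)$ weakly raises $N^*$.
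\item \emph{The basin.} For $Z<\bar Z$, the number $N^U(Z):=\min\{N>0:BR(N;Z)\ge N\}$ is the least positive equilibrium, and the basin of $0$ is $[0,N^U(Z))$. The function $N^U$ is non-decreasing and at least $N_0$. If $Z_{\max}>0$, it tends to $0$ as $Z\downarrow0$.
\end{enumerate}
\end{theorem}

Part~(d) spells out the conclusions that BG's statement takes from their Proposition~5. The other parts all describe the set of submission rates that attract at least as many authors as they require.

\section{Implications for review design}\label{sec:design}

With quadratic costs and interior effort, the weight $t$ sets the direction in which a single-index rule moves effort. The cutoff, the noise and the value of endorsement affect only the distance. At a given $t\ge L$, no adjustment of those three features can make the journal outperform the platform.

This conclusion covers coarse reviewing. If the noise takes finitely many values and the journal applies a cutoff, $\Pi_1$ is a step function. Its derivative is zero wherever it exists, so a criterion that requires $\Pi_1'>0$ says nothing. Equivalence~\eqref{eq:index} still applies, in particular to authors who change their effort to reach the next step.

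\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:look}]
(a), (b) Let $m:=-\nabla U^P(z^J)=K(z^J-z^P)/\theta$. Then $z^J-z^P=\theta K^{-1}m$, which gives~\eqref{eq:link} with $m$ in place of $g$. Consequently,
\begin{equation}\label{eq:sign}
\text{if } m_x>0,\qquad Q^J>Q^P\iff m_y/m_x<L .
\end{equation}
If $\Pi$ is differentiable at $z^J$, the first-order condition says that $m=g$. This proves the differentiable case, and~(a) is the instance $g=\gamma e(\alpha_E,-\beta_E)=\gamma eV(s_x,s_y)$.

Under a single-index rule, take a small step from $z^J$ in one of the directions
\[
d=(-t,1),\qquad d=(t,-1),\qquad d=(1,0).
\]
The step is feasible and does not lower $x+ty$, so it does not lower $\Pi$. Since $z^J$ is optimal, it cannot raise $U^P$, and so $m\cdot d\ge0$. The three inequalities say that $m_y=tm_x$ and $m_x\ge0$. Thus either $m=0$ and $z^J=z^P$, or~\eqref{eq:sign} applies with $m_y/m_x=t$. This is~\eqref{eq:index}. If $\Pi_1'>0$ at the optimum, then $m=g=\gamma V\Pi_1'\cdot(1,t)\ne0$.

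(c) In $L$, the cost $\kappa$ appears only in the positive numerator, and $\chi$ appears only in the denominator, with coefficient $\lambda$. The inequality $t<L$ is automatic for $t\le0$. In general it rearranges to $\kappa>\hat\kappa$, where $\chi$ has coefficient $\lambda t$.
\end{proof}

\begin{remark}[Existence of the derivative]\label{rem:smooth}
The following shortened form of BG's smoothing argument is not needed above. Suppose $\varepsilon+tu$ has distribution function $F$ and a bounded continuous density. For $v\in(0,1)$, let $c(v):=\inf\{w:h(w)>v\}\in[-\infty,\infty]$. Integrating tail probabilities gives $\Pi_1(w)=\int_0^1[1-F(c(v)-w)]\,dv$. The integrand has a uniformly bounded derivative in $w$, so $\Pi_1$ is differentiable everywhere.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:commit}]
(a), (e) With effort $\theta(a,b)$ and $a,b>0$, the signals are $s=a\theta+\varepsilon$ and $\tilde y=b\theta+u$. Put
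\[
R:=\frac{\theta-\mathbb E\theta}{\Sigma}-\frac{a\varepsilon}{\sigma_\varepsilon^2}-\frac{bu}{\sigma_u^2},\qquad
H:=\operatorname{Var}R=\frac1\Sigma+\frac{a^2}{\sigma_\varepsilon^2}+\frac{b^2}{\sigma_u^2}.
\]
Then $R$ has mean zero and is uncorrelated with both signals, and
\[
x=\frac aH\Bigl(\frac{\mathbb E\theta}{\Sigma}+\frac{a}{\sigma_\varepsilon^2}\,s+\frac{b}{\sigma_u^2}\,\tilde y\Bigr)+\frac aH\,R .
\]
The first term is therefore the best linear predictor. Its relative weight is $\nu b/a>0$, which gives~(a), and its mean squared error is $a^2/H$. Deleting the terms in $b$ gives the predictor from $s$ alone, with error $a^2/H_0$, where $H_0:=1/\Sigma+a^2/\sigma_\varepsilon^2$. The difference is $a^2b^2/(\sigma_u^2H_0H)$, which is~(e) after clearing denominators.

(b) For $t>0$, the equation $t\,a(t)=\nu b(t)$ is equivalent to
\[
\kappa=k(t):=\frac1A\Bigl[\rho B(t)+\nu\,\frac{\chi B(t)-\rho A}{t}\Bigr].
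\]
Any solution is interior, because $\chi b_0>\rho A$ gives $b(t)>0$ and hence $a(t)>0$. The function $k$ is continuous on $(0,\infty)$ and tends to $\infty$ as $t\downarrow0$. So $\mathcal K$, the admissible part of its range, is an interval unbounded above, and $t_*(\kappa)$ is the first point at which $k$ comes down to $\kappa$. It must pass every higher level earlier, so $t_*$ is strictly decreasing.

(c), (d) By~\eqref{eq:ab}, $Q^J=\theta(a(t)-\lambda b(t))$ is affine in $t$ with slope $-\theta(\rho+\lambda\chi)S/D$, which gives~(c). In~(d), the slopes at $t_c=0$ are interior because $\chi b_0>\rho A$ and $\kappa A>\rho B(t_*)\ge\rho b_0$. As $\kappa$ rises, $t_*>0$ falls and $D>0$ rises.

(f) If $L<t_*$, then $k(L)>\kappa$, that is, $\nu b(L)>L\,a(L)$. Since $L=\kappa/\rho$, the journal's additional reward $S(1,L)$ is $S/\rho$ times the second column of $K$. Hence $(a(L),b(L))=(a_P,\ b_P+S/\rho)$. Substitute and multiply by $\rho$.
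\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $n(w):=n_v[1-G(\tau/w)]$ for $w>0$, and $n(0):=0$. This function is continuous and non-decreasing, and it vanishes exactly on $[0,\tau/\theta_{\max}]$. We have
\[
BR(N;Z)=n\bigl(\max\{\mu-Z-N,0\}\,\Delta(\gamma)\bigr).
\]
This formula extends $BR$ to all $N>0$ and $Z\ge0$. The extension is jointly continuous, non-increasing in $Z$, and zero when $N+Z\ge\mu$.

(a) Since $\tilde\gamma>0$ and $\psi Z>0$, we have $N_0>0$. If $N\le N_0$, then $\gamma\le\tilde\gamma$, so the argument of $n$ is at most $(\mu-Z)\Delta(\tilde\gamma)\le\tau/\theta_{\max}$.

(b), (c), (e) Consider
\[
\U(Z):=\{N>0:BR(N;Z)\ge N\}.
\]
This set contains every positive equilibrium and shrinks as $Z$ grows. It is closed in $(0,\infty)$ and contained in $(N_0(Z),\mu-Z)$, so it is compact. When it is non-empty, its least and greatest points are equilibria, since a strict inequality would persist on both sides of them. Hence
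\[
N_0(Z)<N^U(Z)=\min\U(Z)\le\max\U(Z)=N^H(Z).
\]
By nesting, $N^U$ is non-decreasing and $N^H$ is non-increasing. At every positive $N$ outside $[N^U,N^H]$ we have $BR<N$, so $N^H$ is stable from above. A point $\hat N$ as in~(b) lies in $\U(Z)$ and is not an equilibrium, so $\hat N<N^H$.

Let $\bar Z$ be the supremum of the loads with $\U(Z)\ne\emptyset$, or $0$ if there are none. By nesting, $\U$ is non-empty below $\bar Z$ and empty above it. Since $N_0=\infty$ for $Z\ge Z_{\max}$, we have $\bar Z\le\max\{Z_{\max},0\}$. Also $N_0$ is non-decreasing, because $\tilde\gamma$ and $\psi Z$ are. This completes~(c).

A trajectory starting in $(0,N^U)$ decreases to a rest point, which can only be $0$. By uniqueness of solutions, one starting at or above the rest point $N^U$ cannot cross it. If $Z_{\max}>0$, then $BR(N;0)\to n(\mu\Delta(1))>0$ as $N\downarrow0$. Each sufficiently small $N>0$ thus has $BR(N;0)>N$, and by continuity lies in $\U(Z)$ for all small $Z$. Hence $N^U(Z)\to0$, which completes~(e).

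(d) In terms of spare capacity $c:=1/T$, equilibrium means $c+n(c\Delta(1))=\mu-Z$. The left side increases strictly and continuously from $0$ to $\infty$, so there is exactly one solution, and it rises strictly with $\mu-Z$. Then $N^*=n(c\Delta(1))$ rises weakly, and strictly if $0<N^*<n_v$, because $G$ is strictly increasing on its support. A larger $\Delta(1)$ weakly lowers $c$ and so weakly raises $N^*=\mu-Z-c$. Finally, $N^*=0$ exactly when $n((\mu-Z)\Delta(1))=0$, that is, when $Z\ge Z_{\max}$.
\end{proof}

\end{document}
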